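# A SHARP PERSISTENCE THRESHOLD FOR ZEROTH-ORDER SUBSPACE ADAPTATION UNDER GAUSSIAN LOW-RANK GRADIENT DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent zeroth-order (ZO) fine-tuning methods adapt their low-rank search subspaces from past loss evaluations. They rely on the leading singular directions of the gradient persisting over time. We determine how much persistence is needed in a Gaussian model. Each of $\mathcal L$ layers has an $n\times n$ gradient of fixed rank, whose factors drift independently of the optimizer, with a correlation time of $\tau$ queries. Each query returns one directional derivative, corrupted by fresh isotropic gradient noise of total variance $\sigma^2$ per layer. We study long runs with search rank $r=o(n)$, as $n\to\infty$ with $\tau\gg n$ and $\tau/\sigma^2$ fixed.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values pooled over layers. We prove that some algorithm captures a nonvanishing share of the gradient **if and only if $\tau>2\sigma^2/\lambda_1^2$**. A simple tracker captures nuclear mass
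$$\max_{p\ge0}\Big\{\lambda_1+\dots+\lambda_p-p^{3/2}\sigma\sqrt{2/\tau}\Big\}.$$
No algorithm does better if, within each layer, the singular values above $\sigma\sqrt{2/\tau}$ are equal, or if $\tau/\sigma^2$ is large enough. In the remaining cases we prove optimality up to a factor of 16 in $\tau$. Methods that perturb an isotropic $r\times r$ core in every layer need at least $\mathcal Lr/2$ times the threshold persistence, however they choose their bases.

## 1 INTRODUCTION

ZO fine-tuning replaces backpropagation by loss evaluations, which brings the memory cost of training close to that of inference (Malladi et al., 2023). Each evaluation reveals only one number about a very large gradient. Low-rank methods therefore confine their search to small random subspaces (Chen et al., 2025; Yu et al., 2025), and ZO-Muon applies a polar update inside such a subspace (Lang et al., 2026). The descent available to this update is the nuclear norm of the projected gradient. For random rank-$r$ bases on both sides of an $n\times n$ layer, its expectation is at most an $r/n$ fraction of the total.

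Displacement-Aware Subspace ZO-Muon (DAZM; Anonymous, 2026) tries to raise this fraction. It keeps $p$ directions of the recent parameter displacement and redraws the others. Its authors attribute the gain to temporal persistence of the gradient geometry. Their capture guarantee is stated in terms of the angle between the kept directions and the next gradient, and this angle is not bounded.

Bounding the angle is difficult because of a feedback effect. An algorithm learns the left singular vectors quickly only if it already knows something about the right ones, and conversely. Meanwhile drift erodes both estimates, and all modes and layers share one scalar response per query. This raises the question: *how persistent must the gradient be before any adaptation rule can lock on to it, and how much can the best rule capture?*

We study this question for fixed-rank Gaussian gradients with exogenous drift and isotropic noise, in the wide-layer limit (Assumptions 1–3). Our contributions are as follows.

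- We prove that adaptation has a sharp threshold at $\tau_c=2\sigma^2/\lambda_1^2$, for every spectrum. The impossibility half covers all query policies, with unlimited memory and computation.
- We give a tracker with an explicit capture formula and prove a matching converse for two classes of instances. One consists of networks in which each layer has a single singular value, of any multiplicity, above $\sigma\sqrt{2/\tau}$. The other consists of arbitrary spectra at sufficiently high persistence. For other instances the converse loses a factor of at most 16 in $\tau$.
- We show that the shape of the perturbation can prevent adaptation altogether. The isotropic core used by DAZM needs persistence at least $\mathcal Lr\tau_c/2$ under every basis-selection rule. Nonadaptive queries need persistence $\Omega(n\tau_c)$.

## 2 RELATED WORK

**Low-rank ZO Optimization.** DAZM supplies our capture criterion and the division into retained and exploratory directions. Tong & Chen (2026) also learn the bases, using finite differences. Allen et al. (2026) recover approximately low-rank gradients by nonadaptive matrix sensing and suggest that adaptive sampling may do better. Activation-guided methods (Lin et al., 2026) observe more than loss values, so our converse does not apply to them.

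**Adaptive Low-rank Sensing.** Adaptive queries are known to save dimension factors for static low-rank targets (Lattimore & Hao, 2021; Huang et al., 2021). Our tracker uses the same mechanism. Kacham & Woodruff (2023) bound the number of adaptive rounds needed for matrix recovery. Simchowitz et al. (2018) use a determinant potential to bound the matrix-vector complexity of PCA. These results concern targets that do not move.

**Subspace Tracking.** Our update is a ZO form of the rule of Oja (1982). Wang et al. (2018) derive high-dimensional limits for particular streaming algorithms. Bienstock et al. (2022) obtain minimax rates, up to logarithms, for drifting PCA from passive samples. Saad-Falcon et al. (2025) bound the tracking error of an adaptive sensing algorithm, and Khosravi & Huo (2026) study regret in piecewise-stationary low-rank bandits. To our knowledge, no earlier work gives an exact threshold or an exact optimal alignment over all adaptive measurements of a drifting low-rank matrix.

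**Control and Stability.** Our converse leads to a scheduling problem for Kalman filters. Unlike the classical problem (Le Ny et al., 2011), the quality of each filter's sensor depends on the state of another filter. We use a storage function in the sense of Willems (1972), whose scalar form resembles the extremal norms of Barabanov (1988). The analysis of the tracker borrows the occupation-measure argument from stochastic persistence (Benaïm, 2018) and the perturbed test function method (Kushner, 1984).

## 3 PRELIMINARIES

### 3.1 PERSISTENT LOW-RANK GRADIENTS

Layer $\ell\le\mathcal L$ has a positive diagonal matrix $\Lambda_\ell$ of size $k_\ell$, with nonincreasing entries. Let $K=\sum_\ell k_\ell$, and list all diagonal entries as $\lambda_1\ge\dots\ge\lambda_K$. Time $t=0,1,\dots$ counts queries.

**Assumption 1 (Gaussian drift)** *The gradient of layer $\ell$ is*
$$H_{\ell,t}=\tfrac1nX_{\ell,t}\Lambda_\ell Y_{\ell,t}^\top,\qquad X_{\ell,t},Y_{\ell,t}\in\mathbb R^{n\times k_\ell}.$$
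*All entries of all factors are independent stationary sequences $x_{t+1}=\varrho x_t+\sqrt{1-\varrho^2}\,\xi_t$, with i.i.d. standard Gaussian $\xi_t$ and $\varrho=e^{-1/(2\tau)}$.*

Thus the gradient has autocorrelation $e^{-u/\tau}$ at lag $u$. Its nonzero singular values approach the entries of $\Lambda_\ell$ as $n\to\infty$.

### 3.2 ZEROTH-ORDER QUERIES

**Assumption 2 (Directional oracle)** *At time $t$ the algorithm chooses matrices $A_{\ell,t}$ and observes*
$$s_t=\sum_\ell\langle H_{\ell,t}+N_{\ell,t},A_{\ell,t}\rangle,$$
*where the $N_{\ell,t}$ have fresh independent $\mathcal N(0,\sigma^2/n^2)$ entries.*

This models a finite difference of vanishing radius on a fresh minibatch, with $\mathbb E\|N_{\ell,t}\|_F^2=\sigma^2$. Queries may depend arbitrarily on earlier responses and on private randomness.

### 3.3 GRADIENT CAPTURE

Before seeing $s_t$, the algorithm also chooses bases $U_{\ell,t},V_{\ell,t}\in\mathbb R^{n\times r}$ with orthonormal columns. The best linear descent of a Muon step in these bases is
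$$\max_{\|D\|_{\rm op}\le1}\langle H,UDV^\top\rangle=\|U^\top HV\|_*.\tag{1}$$
We therefore define the *capture* of an algorithm over $T$ queries as
$$\mathcal C=\frac1T\sum_{t<T}\sum_\ell\mathbb E\|U_{\ell,t}^\top H_{\ell,t}V_{\ell,t}\|_*.$$
The results are expressed through
$$\theta=\sigma\sqrt{2/\tau},\qquad \tau_c=\frac{2\sigma^2}{\lambda_1^2},\qquad \Phi(\theta)=\max_{p\in\{0,\dots,K\}}\Big\{\sum_{j\le p}\lambda_j-\theta p^{3/2}\Big\}.\tag{2}$$

## 4 METHODS

### 4.1 FROM SUBSPACE SELECTION TO OPTIMAL CONTROL

Informally, what an algorithm knows about a layer is summarized by two $k_\ell\times k_\ell$ matrices $a$ and $b$. They are the explained fractions of the covariances of $X$ and $Y$. With time measured in units of $\tau$, consider the system
$$\begin{aligned}\dot a&=-a+(I-a)J(I-a),&J&=\Lambda b^{1/2}Fb^{1/2}\Lambda,\\ \dot b&=-b+(I-b)J'(I-b),&J'&=\Lambda a^{1/2}F'a^{1/2}\Lambda,\end{aligned}\tag{3}$$
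in each layer. The controls $F$ and $F'$ describe the queries spent on the two factors. The layers share a budget and earn a reward:
$$\sum_\ell\operatorname{tr}(F_\ell+F'_\ell)\le\frac2{\theta^2},\qquad R=\frac12\sum_\ell\operatorname{tr}\Lambda_\ell(a_\ell+b_\ell).\tag{4}$$
We call a solution of (3) *admissible* if $0\preceq a,b\preceq I$ and the controls are measurable, positive semidefinite, and within budget almost everywhere. Lemma 2 proves that admissible trajectories bound the capture of every algorithm.

Suppose that the budget is split evenly over both sides of $p$ modes, each with $\lambda_j>\theta\sqrt p$. The nonzero equilibrium has $\lambda_j(1-a_{jj})=\theta\sqrt p$, which gives the expression in (2). The main work in the converse is to exclude better strategies that vary in time, favor one side, or mix modes.

### 4.2 CROSS-PERTURBATION SUBSPACE TRACKING

Algorithm 1 pairs retained right directions with fresh left directions, and retained left directions with fresh right ones. For a matrix with $2n$ rows, superscripts $U$ and $V$ denote its upper and lower halves.

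> **Algorithm 1** Cross-perturbation tracker
>
> **Require:** ranks $p_\ell$ with sum $p\ge1$; step size $\eta=1/(\tau\theta\sqrt p)$.
>
> Initialize each $Z_\ell\in\mathbb R^{2n\times p_\ell}$ with arbitrary orthonormal columns.
>
> **for** $t=0,\dots,T-1$ **do**
> 1. Output bases $U_{\ell,t},V_{\ell,t}$ whose spans contain the columns of $Z_\ell^U,Z_\ell^V$, and the direction $D_{\ell,t}=2Z_\ell^U(Z_\ell^V)^\top$.
> 2. Draw standard Gaussian matrices $\Omega_\ell\in\mathbb R^{2n\times p_\ell}$.
> 3. Query $A_{\ell,t}=\Omega_\ell^U(Z_\ell^V)^\top+Z_\ell^U(\Omega_\ell^V)^\top$ and receive $s_t$.
> 4. Set $Z_\ell\leftarrow\operatorname{Polar}(Z_\ell+\eta s_t\Omega_\ell)$ for every $\ell$.
>
> **end for**

The tracker carries $2np$ numbers between steps. Layers with $p_\ell=0$ are not perturbed.

### 4.3 CAPTURE ANALYSIS

**Assumption 3 (Wide layers and long runs)** *The number of layers, the spectra and $\theta>0$ are fixed. As $n\to\infty$,*
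$$\tau/n\to\infty,\qquad T/(\tau\log n)\to\infty,\qquad \max_\ell k_\ell\le r=o(n).$$

In this regime a single minibatch gradient is dominated by noise.

**Theorem 1 (Capture of the tracker)** *Suppose Assumptions 1–3 hold and $\Phi(\theta)>0$. Let $p$ be the smallest maximizer in (2), and let $p_\ell$ count those of $\lambda_1,\dots,\lambda_p$ that belong to layer $\ell$. Then Algorithm 1 has $\|D_{\ell,t}\|_{\rm op}\le1$ and*
$$\liminf_n\mathcal C\ \ge\ \lim_n\frac1T\sum_{t<T}\sum_\ell\mathbb E\langle H_{\ell,t},D_{\ell,t}\rangle=\Phi(\theta).$$

**Theorem 2 (Converse for all algorithms)** *Under Assumptions 1–3, every sequence of algorithms satisfies*
$$\limsup_n\mathcal C\le\Phi(\theta)$$
*in each of the following cases:*

*(i) within each layer, the entries of $\Lambda_\ell$ that exceed $\theta$ are all equal;*

*(ii) $\theta\le\theta_0$, where $\theta_0>0$ depends only on the spectra.*

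*For all spectra and all $\theta$, it satisfies $\limsup_n\mathcal C\le\Phi(\theta/4)$.*

If $\theta\ge\lambda_1$, then (i) holds vacuously and $\Phi(\theta)=0$. If $\theta<\lambda_1$, then $\Phi(\theta)\ge\lambda_1-\theta$. This proves the threshold.

**Corollary 1 (Sharp persistence threshold)** *Suppose Assumptions 1–3 hold, with arbitrary spectra. If $\tau\le\tau_c$, every sequence of algorithms has $\mathcal C\to0$. If $\tau>\tau_c$, Algorithm 1 achieves $\liminf_n\mathcal C\ge\lambda_1(1-\sqrt{\tau_c/\tau})>0$.*

**Remark 1 (How many directions to retain)** The maximizer in (2) includes mode $p$ exactly when $\lambda_p>\theta(p^{3/2}-(p-1)^{3/2})$. An optimal algorithm may therefore ignore a mode as strong as those it tracks. If all singular values are equal and $K\gg\tau/\tau_c\gg1$, it is optimal to keep about $4\tau/(9\tau_c)$ modes and capture about one third of each.

**Theorem 3 (Isotropic cores and nonadaptive queries)** *Under Assumptions 1 and 2, the following hold for all $n$, $r$ and $T$.*

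*(a) Suppose $A_{\ell,t}=U_{\ell,t}\Sigma_{\ell,t}V_{\ell,t}^\top$ in every layer, where the $\Sigma_{\ell,t}$ are independent standard Gaussian cores drawn after the bases. If $q:=2\tau/(\mathcal Lr\tau_c)<1$, then every basis-selection rule has*
$$\mathcal C\le\frac{K\lambda_1}{1-q}\cdot\frac rn.$$

*(b) If the queries are independent of the gradient process, then every basis-selection rule has*
$$\mathcal C\le K\lambda_1\frac{r+2\tau/\tau_c}{n}.$$

**Remark 2 (Comparison with DAZM)** Part (a) covers DAZM run with a fresh minibatch per perturbation, for any refresh interval, momentum and exploitation rank. For fixed $q<1$, its capture has the same order $r/n$ as that of random bases. Thus, at any fixed $\tau/\tau_c\in(1,\mathcal Lr/2)$, Algorithm 1 captures a constant share of the gradient and DAZM captures a vanishing share.

## 5 CONCLUSION

In the Gaussian drift model, subspace adaptation becomes possible exactly when the correlation time exceeds $2\sigma^2/\lambda_1^2$ queries. A tracker with cross perturbations reaches this threshold for every spectrum and is exactly optimal in cases (i) and (ii) of Theorem 2. We have not determined the exact optimum at intermediate persistence when one layer has several distinct singular values above $\theta$. The model also leaves out anisotropic noise and drift that responds to the optimizer, and the tracker is tuned using the model parameters. We make no empirical claim about language models.

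## APPENDIX

## A AUXILIARY LEMMAS

We omit the layer index when treating one layer. Constants may depend on the spectra and on $\theta$, unless stated otherwise.

### A.1 ARBITRARY ALGORITHMS

Rescaling a query does not change its information, and a zero query can be replaced by any other. In this subsection and in Section B.3 we therefore take $\sum_\ell\|A_{\ell,t}\|_F^2=1$.

Fix a layer. Let $\mathcal G_t$ be generated by the algorithm's randomness, the responses before time $t$, the entire path of $Y$, and the factors of all other layers. Define
$$\widetilde X_t=\mathbb E[X_t\mid\mathcal G_t],\qquad E_t=X_t-\widetilde X_t,\qquad \widehat P_t=\tfrac1n\mathbb E[E_t^\top E_t\mid\mathcal G_t].$$
Every statement about $X$ has a counterpart with $X$ and $Y$ exchanged.

**Lemma 1 (One-sided posterior)** *Given $\mathcal G_t$, the path $(X_u)_{u\le t}$ is Gaussian. Its precision is the prior precision plus, at each time $u<t$, the block $\operatorname{vec}(B_u)\operatorname{vec}(B_u)^\top$, where $B_u=A_uY_u\Lambda/\sigma$. For every $\mathcal G_t$-measurable orthogonal projector $\Pi$ of rank at most $m$,*
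$$\tfrac1nX_t^\top\Pi X_t\preceq I-\widehat P_t+\delta I,\qquad \delta\ge0,\quad\|\delta\|_{L^2}\le C(n^{-1/2}+m/n).\tag{5}$$

**Proof.** After the other layers are subtracted, $ns_u/\sigma$ equals $\langle X_u,B_u\rangle$ plus a fresh standard Gaussian. The matrix $B_u$ is determined by earlier responses and the conditioning variables. Multiplying the successive likelihoods proves the first claim.

In particular, $E_t$ is conditionally centered Gaussian with covariance at most $I$. The four matrices
$$\widetilde X_t^\top E_t,\qquad \widetilde X_t^\top\Pi E_t,\qquad E_t^\top E_t-n\widehat P_t,\qquad X_t^\top X_t-nI$$
are therefore $O(\sqrt n)$ in $L^2$, and $E_t^\top\Pi E_t$ is $O(m)$. Up to these errors,
$$X_t^\top\Pi X_t=\widetilde X_t^\top\Pi\widetilde X_t\preceq\widetilde X_t^\top\widetilde X_t=n(I-\widehat P_t).\qquad\square$$

**Lemma 2 (Reduction to optimal control)** *Suppose Assumptions 1–3 hold and some sequence of algorithms has $\limsup_n\mathcal C>v$. Then there is an admissible trajectory on $(-\infty,0]$ with $\int_{-u}^0R\ge vu$ for every $u>0$.*

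**Proof.** Fix $v'$ with $v<v'<\limsup\mathcal C$, and fix $h>0$. The expected capture per step is bounded and $T/\tau\to\infty$. Along a subsequence, some window of $\lfloor h\tau\rfloor$ queries therefore has mean expected capture above $v'$. Relabel its first time as $0$.

Cut the window into blocks $\mathcal I_j$ of length $\nu=\lceil\tau n^{-1/4}\rceil$, the last possibly shorter. Let $e_j$ be the first time after $\mathcal I_j$. In each layer, let $\Pi_j$ and $\Pi'_j$ project onto the eigenspaces of
$$\sum_{u\in\mathcal I_j}A_uA_u^\top\qquad\text{and}\qquad\sum_{u\in\mathcal I_j}A_u^\top A_u$$
with eigenvalues above $\nu n^{-1/4}$. These projectors have rank at most $n^{1/4}$ and are known to the algorithm at time $e_j$. Let $\Pi$ project onto the sum of the ranges of the $\Pi_j$. Its rank $m$ is $O(\sqrt n)$.

*Step 1: comparison with a small filter.* Define $P_0=0$ and
$$P_{u+1}=\varrho^2P_u(I+\mathsf j_uP_u)^{-1}+(1-\varrho^2)I,\qquad \mathsf j_u=\frac{B_u^\top(I-\Pi)B_u}{n-m}.\tag{6}$$
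We claim that $\widehat P_u\succeq(1-m/n)P_u$. This is a deterministic claim about the precision matrix in Lemma 1, so it does not matter that $\Pi$ depends on later queries.

Conditioning that Gaussian law on $X_0$ and on the whole path $\Pi X$ decreases its covariance. What remains is an $(n-m)\times k$ process with known initial value and measurement matrices $(I-\Pi)B_u$.

Rotate all these measurement matrices by a common Haar orthogonal matrix of size $n-m$. Each rotation preserves the sum of the row covariances. The average information at time $u$ is $I_{n-m}\otimes\mathsf j_u$. Since matrix inversion is operator convex, the average covariance dominates the covariance computed from the average information. The latter is $I_{n-m}\otimes P_u$, because (6) is the Kalman recursion. This proves the claim.

Set $a_u=I-P_u$, and define $b_u$ symmetrically. Both lie between $0$ and $I$. We have
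$$\|U^\top HV\|_*\le\frac{\|U^\top X\Lambda^{1/2}\|_F^2+\|V^\top Y\Lambda^{1/2}\|_F^2}{2n}.\tag{7}$$
By (5) and (7), the expected window average of $R(a_u,b_u)$ is at least $v'-o(1)$.

*Step 2: the two filters share one budget.* For $u\in\mathcal I_j$, write
$$A_uY_u=A_u\Pi'_jY_{e_j}+A_u(I-\Pi'_j)Y_{e_j}+A_u(Y_u-Y_{e_j}).$$
Over the block, the squared norms of the second terms sum to at most $\nu n^{-1/4}\|Y_{e_j}\|_F^2$. Each third term has expected squared norm at most $nk\nu/\tau$. After division by $\sqrt n$, both terms vanish in mean square averaged over the window.

By (5) for $Y$ and Step 1, $Y_{e_j}^\top\Pi'_jY_{e_j}/n\preceq b_{e_j}+\delta_jI$, where $\delta_j\to0$ in $L^2$ uniformly in $j$. Hence
$$\Pi'_jY_{e_j}/\sqrt n=O_jb_{e_j}^{1/2}+O(\sqrt{\delta_j})$$
for some matrix with $\|O_j\|_{\rm op}\le1$. Put $C_u=(I-\Pi)A_u\Pi'_j$ and $F_u=(2/\theta^2)O_j^\top C_u^\top C_uO_j$. Since $\tau/\sigma^2=2/\theta^2$,
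$$\tau\mathsf j_u=\Lambda b_{e_j}^{1/2}F_ub_{e_j}^{1/2}\Lambda+\mathrm{err}_u,\qquad \frac1\tau\sum_u\mathbb E\|\mathrm{err}_u\|\to0.\tag{8}$$
Define $F'_u$ symmetrically. Then
$$\operatorname{tr}F_u\le\frac2{\theta^2}\|(I-\Pi_j)A_u\Pi'_j\|_F^2,\qquad \operatorname{tr}F'_u\le\frac2{\theta^2}\|\Pi_jA_u(I-\Pi'_j)\|_F^2.$$
These two blocks of $A_u$ are orthogonal. Summing over layers gives the budget in (4).

*Step 3: passage to the limit.* Expanding (6) gives
$$a_{u+1}-a_u=\tfrac1\tau\big[-a_u+(I-a_u)(\tau\mathsf j_u)(I-a_u)\big]+O(\tau^{-2}+\|\mathsf j_u\|^2),$$
and $\mathbb E\|\mathsf j_u\|^2=O(\tau^{-2})$. The accumulated errors from this expansion and from (8) tend to zero in probability. Since $R$ is bounded, we can choose one outcome for each $n$ so that these errors tend to zero and the average reward is at least $v'-o(1)$.

On these outcomes, the paths $t\mapsto(a_{\lfloor t\tau\rfloor},b_{\lfloor t\tau\rfloor})$ are uniformly within $o(1)$ of functions with a common Lipschitz constant. Along a subsequence they converge uniformly, and the bounded controls converge weak-$*$. The dynamics are affine in the controls and continuous in the state. The limit is thus admissible on $[0,h]$, with $\int_0^hR\ge v'h$.

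Finally, let $t_h$ maximize $\int_0^t(R-v)$ over $t\in[0,h]$. The maximum is at least $(v'-v)h$, so $t_h\to\infty$ as $h\to\infty$. By maximality, $\int_{t_h-u}^{t_h}(R-v)\ge0$ for all $u\le t_h$. Translate $t_h$ to $0$ and apply the same compactness argument on bounded intervals. $\square$

**Lemma 3 (Precision coordinates)** *On an admissible trajectory on $(-\infty,0]$, the matrices $\alpha=(I-a)^{-1}-I$ and $\beta=(I-b)^{-1}-I$ exist and satisfy*
$$\dot\alpha=-\alpha-\alpha^2+J,\qquad\dot\beta=-\beta-\beta^2+J',\qquad 0\preceq\alpha,\beta\preceq(\sqrt2\lambda_1/\theta)I.\tag{9}$$

**Proof.** We have $\|J\|_{\rm op}\le c:=2\lambda_1^2/\theta^2$. The least eigenvalue $x$ of $I-a$ therefore satisfies $\dot x\ge1-x-cx^2$ almost everywhere. If $x$ were ever below the positive root $x_0$ of the right side, it would be negative at an earlier time. Hence $\|\alpha\|_{\rm op}\le1/x_0-1\le\sqrt c$. Differentiating the inverse gives the equation for $\alpha$, and $\beta$ is symmetric. $\square$

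We will use the following consequence of $b=\beta(I+\beta)^{-1}$. For symmetric $G$ and $F\succeq0$,
$$\beta^{1/2}G\beta^{1/2}\preceq I\quad\Longrightarrow\quad\operatorname{tr}\big[(I+G)b^{1/2}Fb^{1/2}\big]\le\operatorname{tr}F.\tag{10}$$
Indeed, $b^{1/2}(I+G)b^{1/2}\preceq(I+\beta)^{-1/2}(\beta+I)(I+\beta)^{-1/2}=I$.

**Lemma 4 (Dissipation inequality)** *There is a $C^1$ function $\Psi$ on pairs $\alpha,\beta\succeq0$ of $m\times m$ matrices with $\alpha+\beta\succ0$, having two properties. First, $\Psi-2\log\det(\alpha+\beta)$ is bounded on bounded sets. Second, suppose*
$$\dot\alpha\preceq-\alpha-\alpha^2+\lambda^2b^{1/2}Fb^{1/2},\qquad \dot\beta\preceq-\beta-\beta^2+\lambda^2a^{1/2}F'a^{1/2},$$
*where $a=\alpha(I+\alpha)^{-1}$, $b=\beta(I+\beta)^{-1}$ and $F,F'\succeq0$. Then*
$$\dot\Psi\le\lambda^2\operatorname{tr}(F+F')-\operatorname{tr}(I+\alpha)^2-\operatorname{tr}(I+\beta)^2.\tag{11}$$

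**Proof.** Define
$$w(x,y)=2\log\max(x,y)+\frac{\min(x,y)}{\max(x,y)},\qquad w_0(x)=w(x,1-x).$$
Both one-sided derivatives of $w_0$ vanish at $1/2$, so $w_0\in C^1(\mathbb R)$. With $\gamma=\alpha+\beta$, set
$$\mathcal V=2\log\det\gamma+\operatorname{tr}w_0(\gamma^{-1/2}\alpha\gamma^{-1/2}),\qquad\Psi=\mathcal V+\operatorname{tr}\gamma.$$
The first property is immediate. We claim that $G=\nabla_\alpha\mathcal V$ and $G'=\nabla_\beta\mathcal V$ satisfy
$$\begin{gathered}G,G'\succeq0,\qquad\beta G\beta\preceq\beta,\qquad\alpha G'\alpha\preceq\alpha,\\ \operatorname{tr}(G\alpha+G'\beta)=2m,\qquad\alpha G\alpha+\beta G'\beta\succeq\alpha+\beta.\end{gathered}\tag{12}$$

A congruence $(\alpha,\beta)\mapsto(S^\top\alpha S,S^\top\beta S)$ changes $\mathcal V$ by a constant and replaces $G$ by $S^{-1}GS^{-\top}$, and likewise $G'$. It therefore preserves (12). Since $\gamma\succ0$, we may assume that $\alpha$ and $\beta$ are diagonal.

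Invariance under conjugation by diagonal sign matrices then makes $G$ and $G'$ diagonal. On diagonal pairs $\mathcal V=\sum_iw(\alpha_{ii},\beta_{ii})$, so it suffices to check scalars. For $x\le y$ we have $G=1/y$ and $G'=2/y-x/y^2$. Hence
$$yG=1,\quad xG'=1-(1-x/y)^2,\quad xG+yG'=2,\quad x^2G+y^2G'=x+y+\frac{(y-x)^2}y.$$
The case $x\ge y$ is symmetric, and (12) follows.

Now $\dot\Psi=\operatorname{tr}(I+G)\dot\alpha+\operatorname{tr}(I+G')\dot\beta$. By (10) and (12), this is at most
$$\lambda^2\operatorname{tr}(F+F')-\operatorname{tr}(\alpha+\alpha^2+\beta+\beta^2)-2m-\operatorname{tr}(\alpha+\beta),$$
which is (11). $\square$

### A.2 THE TRACKER

Assumptions 1–3 are in force. Fix a layer with $p_\ell\ge1$. In this subsection $\lambda_1\ge\dots\ge\lambda_k$ are that layer's values, and $\lambda_{k+1}=0$. For random quantities, $O(\cdot)$ and $o(\cdot)$ refer to every fixed moment norm, uniformly in $t$. We write $\mathbb E_t$ for expectation given the factors and iterates up to time $t$.

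Put $d=\theta\sqrt p$ and $\Gamma=\Lambda-dI$, so that $\eta=1/(d\tau)$. Define
$$Q=\frac1{\sqrt{2n}}\begin{bmatrix}X\\Y\end{bmatrix},\quad \bar Q=\frac1{\sqrt{2n}}\begin{bmatrix}X\\-Y\end{bmatrix},\quad \mathcal H=\begin{bmatrix}0&H\\H^\top&0\end{bmatrix}=Q\Lambda Q^\top-\bar Q\Lambda\bar Q^\top,$$
$$M=Q^\top Z,\qquad\bar M=\bar Q^\top Z,\qquad S=Z^\top\mathcal HZ=M^\top\Lambda M-\bar M^\top\Lambda\bar M.$$
Both $W:=Q^\top Q-I=\bar Q^\top\bar Q-I$ and $Q^\top\bar Q$ are $O(n^{-1/2})$.

Let $\pi$ be any subsequential weak limit of the law of $(M,\bar M)$ at a uniformly random time $t<T$. It is supported on pairs of contractions, and all moments converge along the subsequence.

**Lemma 5 (Equilibria)** *For $\pi$-almost every pair, $\bar M=0$ and $\Gamma M=MS$. For such a pair put $B=\Lambda^{1/2}M$. Then $S=B^\top B$, and in a common eigenbasis of $BB^\top$ and $\Gamma$, each eigenvalue of $BB^\top$ is zero or equals the corresponding eigenvalue of $\Gamma$.*

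**Proof.** For the queries of Algorithm 1, $\langle H,A\rangle=\langle\mathcal HZ,\Omega\rangle=O(1)$ and $\sum_\ell\|A_\ell\|_F^2=np+O(\sqrt n)$. Thus $\mathbb E_t[s\Omega]=\mathcal HZ$. Given the query, the noise in $\eta s$ is Gaussian with variance
$$\frac{\eta^2\sigma^2}{n^2}\sum_\ell\|A_\ell\|_F^2=\frac{1+o(1)}{2n\tau}.\tag{13}$$
The signal in $\eta s$ is $O(1/\tau)$, which is of smaller order than the noise because $\tau\gg n$.

Write $(Z+\eta s\Omega)^\top(Z+\eta s\Omega)=I+\Delta$. Using $\Omega^\top\Omega=2nI+O(\sqrt n)$, we obtain
$$\Delta=O((n\tau)^{-1/2}),\qquad\tau\mathbb E_t\Delta=2S/d+I+o(1).\tag{14}$$
The event $\|\Delta\|_{\rm op}>1/2$ has probability smaller than any inverse power of $\tau$. It contributes $o(1/\tau)$ to all expectations below. Off this event,
$$M_{t+1}=(M_t+\zeta)(I+\Delta)^{-1/2},\qquad\zeta=(Q_{t+1}-Q_t)^\top Z+\eta sQ_{t+1}^\top\Omega,\tag{15}$$
and similarly for $\bar M$. The increments are $O((n\tau)^{-1/2})$, and
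$$\begin{aligned}d\tau\,\mathbb E_t[M_{t+1}-M_t]&=\Gamma M-MS+o(1),\\ d\tau\,\mathbb E_t[\bar M_{t+1}-\bar M_t]&=-(\Lambda+dI)\bar M-\bar MS+o(1).\end{aligned}$$

Apply Taylor's formula to a polynomial $f(M,\bar M)$ and sum over $t<T$. Second-order terms are $o(1/\tau)$ per step, and $T/\tau\to\infty$. Hence the derivative of $f$ along the displayed vector field has $\pi$-mean zero.

For $f=\|\bar M\|_F^2/2$, this derivative is at most $-d\|\bar M\|_F^2$, because $\bar M^\top\bar M\preceq I$ and $S\succeq-\bar M^\top\Lambda\bar M$. So $\bar M=0$ almost surely. For $f=\|BB^\top-\Gamma\|_F^2/4$, the derivative is then $-\|\Gamma B-BB^\top B\|_F^2$. So $\Gamma B=BB^\top B$, which is $\Gamma M=MS$. Finally, $\Gamma BB^\top=(BB^\top)^2$ is symmetric, which gives the last claim. $\square$

**Lemma 6 (Escape from suboptimal equilibria)** *Suppose $g:=\lambda_j-\max(\lambda_{j+1},d)>0$. Then $\pi$-almost surely the first $j$ rows of $M$ have rank $\min(j,p_\ell)$.*

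**Proof.** On matrices, subscripts 1 and 2 denote the first $j$ modes and the remaining modes.

*Step 1: a corrected overlap.* The block $W_{12}$ couples the two groups at the same order as the noise. To cancel this coupling, define
$$C_{il}=\frac{\lambda_lW_{il}}{d+\lambda_i-\lambda_l}\quad(i\le j<l),\qquad\widetilde Q=Q_1+Q_2C^\top,\qquad\widetilde M=\widetilde Q^\top Z.$$
Then $\widetilde M=M_1+O(n^{-1/2})$ and $W_{12}\Lambda_2+C\Lambda_2-\Lambda_1C=dC$. Therefore
$$\widetilde Q^\top\mathcal HZ=(I+W_{11})\Lambda_1\widetilde M+dCM_2+O(n^{-1})+O(n^{-1/2})\bar M.$$
Next, $\mathbb E_tW_{t+1}=\varrho^2W_t$, and the conditional covariance of $Q_{t+1}$ with $W_{t+1}$ is $O(1/(n\tau))$. This gives
$$\tau\,\mathbb E_t[\widetilde Q_{t+1}-\widetilde Q_t]=-\tfrac12\widetilde Q-Q_2C^\top+O(n^{-1}).$$
Equation (15) holds with $\widetilde M,\widetilde Q$ in place of $M,Q$. In the resulting increment $\widetilde\zeta$, the two terms $CM_2$ cancel in mean:
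$$\tau\,\mathbb E_t\widetilde\zeta=\big(\Lambda_1/d-\tfrac12I+O(n^{-1/2})\big)\widetilde M+O(n^{-1})+O(n^{-1/2})\bar M.\tag{16}$$

Also $\widetilde\zeta=O((n\tau)^{-1/2})$. Since $\|Q\|_{\rm op}=1+o(1)$, there is a constant $c_1$ such that
$$n\tau\,\mathbb E_t\|\widetilde\zeta\|_F^2\le c_1+o(1),\qquad n\tau\,\mathbb E_t(e^\top\widetilde\zeta f)^2\ge\tfrac12-o(1)\tag{17}$$
for all unit vectors $e,f$. The second bound uses only the independent oracle noise (13).

*Step 2: a logarithmic potential.* Fix $\varepsilon>0$ with $c_1\varepsilon\le g/d$. Put $N=\sqrt{\varepsilon n}\,\widetilde M$, $\xi=\sqrt{\varepsilon n}\,\widetilde\zeta$ and $\varphi(N)=\frac12\log\det(I+N^\top N)$. After one step the potential equals
$$\tfrac12\log\det\big(I+\Delta+(N+\xi)^\top(N+\xi)\big)-\tfrac12\log\det(I+\Delta).$$
For $\|\Delta\|_{\rm op}\le1/2$, its derivatives in $(\xi,\Delta)$ of orders one to three are bounded uniformly in $N$ and $\xi$. We have $\xi=O(\tau^{-1/2})$ and $\Delta=O((n\tau)^{-1/2})$. Up to $o(1/\tau)$, only the linear terms and the term quadratic in $\xi$ remain.

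Let $(m_i,e_i,f_i)$, for $i\le\min(j,p_\ell)$, be the singular triples of $N$. Set
$$y_i=\frac1{1+m_i^2},\qquad x_i=1-y_i,\qquad g_i=e_i^\top\Gamma_1e_i-f_i^\top Sf_i.$$
By (14) and (16), $\tau$ times the mean of the linear terms is $\sum_ix_ig_i/d+o(1)+O(1)\|\bar M\|$. The Hessian satisfies
$$\begin{aligned}\nabla^2\varphi[\xi,\xi]&=\operatorname{tr}\big[(I+N^\top N)^{-1}\xi^\top(I+NN^\top)^{-1}\xi\big]-\operatorname{tr}\big[((I+N^\top N)^{-1}N^\top\xi)^2\big]\\&\ge\sum_iy_i^2(e_i^\top\xi f_i)^2-\|\xi\|_F^2\sum_ix_iy_i.\end{aligned}$$
Together with (17), this yields
$$\tau\,\mathbb E_t[\varphi(N_{t+1})-\varphi(N_t)]\ge\sum_i\Big[\frac{x_ig_i}d-\frac{g\,x_iy_i}{2d}+\frac{\varepsilon y_i^2}4\Big]-o(1)-O(1)\|\bar M\|.\tag{18}$$

*Step 3: averaging.* Consider a sequence of states converging to an equilibrium from Lemma 5, with $\widetilde M\to M_1$. Pass to a subsequence on which the singular vectors converge. There are two cases for each $i$.

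- If the $i$th singular value of the limit $M_1$ is positive, then $y_i\to0$. The identity $\Gamma_1M_1=M_1S$ gives $g_i\to0$. The $i$th bracket in (18) tends to zero.
- If it is zero, then $M_1f_i=0$ in the limit. Thus $f_i^\top Sf_i=\|B_2f_i\|^2\le(\lambda_{j+1}-d)_+$ there, and $\liminf g_i\ge g$. The bracket is at least $gx_i/(2d)+\varepsilon y_i^2/4-o(1)$. Since $x_i+y_i=1$, its lower limit is at least a constant $c_2>0$.

We have $0\le\mathbb E\varphi=O(\log n)$. The expected time average of the left side of (18) is therefore $O(\tau\log n/T)$, which tends to zero. So does that of the last two terms, by Lemma 5.

The sum in (18) is bounded below by a constant multiple of $-(1+\|S\|)$, which is uniformly integrable. Skorokhod's representation and Fatou's lemma now give
$$0\ge c_2\,\pi\{\operatorname{rank}M_1<\min(j,p_\ell)\}.\qquad\square$$

## B CAPTURE THEOREMS

### B.1 PROOF OF THEOREM 1

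Since $p$ is the smallest maximizer,
$$\lambda_p>\theta\big(p^{3/2}-(p-1)^{3/2}\big)\ge\theta\sqrt p=d.$$
Fix a layer with $p_\ell\ge1$, and let $\lambda>d$ be its $p_\ell$th value. By Lemma 5, at most $p_\ell$ modes are active at an equilibrium, and each contributes its value minus $d$ to $\operatorname{tr}S$.

Apply Lemma 6 at the last index whose value exceeds $\lambda$, if there is one. It shows that all modes above $\lambda$ are active. Apply it again at the last index whose value equals $\lambda$. It shows that $p_\ell$ modes of value at least $\lambda$ are active. Hence, for every subsequential limit $\pi$,
$$\operatorname{tr}S=\sum_{i\le p_\ell}\big((\Lambda_\ell)_{ii}-d\big)\qquad\pi\text{-almost surely}.$$

Now $\operatorname{tr}S=\langle H,D\rangle$. Summing over layers gives the limit $\sum_{j\le p}\lambda_j-pd=\Phi(\theta)$. The matrix $D$ is an off-diagonal block of the orthogonal matrix $2ZZ^\top-I$, so $\|D\|_{\rm op}\le1$. It lies in the reported search space, and (1) completes the proof. $\square$

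### B.2 PROOF OF THEOREM 2

Fix an admissible trajectory on $(-\infty,0]$, and write $\langle f\rangle=u^{-1}\int_{-u}^0f$. By Lemma 2, it suffices to bound $\langle R\rangle$ up to $o(1)$ as $u\to\infty$.

**Weak modes vanish.** In one layer, compress $\alpha$ and $\beta$ to the coordinates with $\Lambda_{jj}\le\theta$, if there are any. Let $x$ and $y$ be the largest eigenvalues of the compressions. For a corresponding unit eigenvector $e$ of the first, Jensen's inequality gives
$$e^\top\alpha^2e\ge x^2,\qquad e^\top Je\le\operatorname{tr}(F)\,(\Lambda e)^\top b\,(\Lambda e)\le\theta^2\operatorname{tr}(F)\frac y{1+y}.$$
The symmetric bounds hold for $y$. Thus $(x,y)$ satisfies the differential inequalities of Lemma 4 almost everywhere, with $m=1$ and $\lambda=\theta$.

Suppose $x+y>0$ at some time $t_0$. By Grönwall's inequality it is positive at all earlier times. Then (11) and (4) give
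$$\dot\Psi\le2-(1+x)^2-(1+y)^2\le-2(x+y).$$
So $\Psi(t)\ge\Psi(t_0)$ for $t\le t_0$, which bounds $x+y$ away from zero there. The same inequality now forces $\Psi(t)\to+\infty$ as $t\to-\infty$. This contradicts Lemma 3. Hence $\alpha$ and $\beta$ are supported on the modes above $\theta$.

**Case (i).** On these modes, $\Lambda_\ell=\mu_\ell I$ for a scalar $\mu_\ell$. Therefore $J\preceq c\beta$ and $J'\preceq c\alpha$ for a constant $c$. By (9), $\gamma=\alpha+\beta$ satisfies $-c'\gamma\preceq\dot\gamma\preceq c'\gamma$. Its range is thus constant in time. Let $m_\ell$ be the dimension of this range, and put $m=\sum_\ell m_\ell$. If $m=0$, then $R=0$.

Otherwise, restrict each layer to its range. Compressing the controls does not increase their traces. Let $z_1,\dots,z_{2m}$ list the eigenvalues of the restricted matrices $\mu_\ell(I-a_\ell)$ and $\mu_\ell(I-b_\ell)$. Divide (11) by $\mu_\ell^2$ and sum over the layers with $m_\ell>0$:
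$$\frac{d}{dt}\sum_\ell\mu_\ell^{-2}\Psi_\ell\le\frac2{\theta^2}-\sum_{i=1}^{2m}z_i^{-2}.$$
Each $\Psi_\ell$ is finite at time $0$ and bounded above at all times. Hence $\langle\sum_iz_i^{-2}\rangle\le2/\theta^2+o(1)$. Jensen's inequality over time and $i$ gives $\langle\frac1{2m}\sum_iz_i\rangle\ge\theta\sqrt m-o(1)$. Consequently,
$$\langle R\rangle=\sum_\ell m_\ell\mu_\ell-\frac12\Big\langle\sum_iz_i\Big\rangle\le\sum_{j\le m}\lambda_j-\theta m^{3/2}+o(1)\le\Phi(\theta)+o(1).$$

**Case (ii).** Here constants depend only on the spectra. Put $d=\theta\sqrt K$, and take $\theta$ small enough that $\alpha_*=\Lambda/d-I\succ0$ in every layer. Define
$$L=\Lambda^{-1}\alpha_*^{-1},\qquad D=\Lambda^{-2}+2\Lambda^{-1}L,\qquad\Psi=\operatorname{tr}D(\alpha+\beta)-\operatorname{tr}(L\alpha L\beta).$$
Then $\nabla_\alpha\Psi=\Lambda^{-1}(I+G)\Lambda^{-1}$, where $G=2\alpha_*^{-1}-\alpha_*^{-1}\beta\alpha_*^{-1}$. Moreover,
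$$\beta^{1/2}G\beta^{1/2}=I-(I-\beta^{1/2}\alpha_*^{-1}\beta^{1/2})^2\preceq I.$$
By (9), (10) and symmetry, $\dot\Psi\le\operatorname{tr}(F+F')-\chi$, where
$$\chi=\operatorname{tr}(D-L\beta L)(\alpha+\alpha^2)+\operatorname{tr}(D-L\alpha L)(\beta+\beta^2).$$
Since $\Psi$ is bounded, $\langle\sum_\ell\chi_\ell\rangle\le2/\theta^2+o(1)$.

On the convex set in (9), we have $L=O(\theta)$ and $\alpha,\beta=O(1/\theta)$. The terms of $\chi$ containing $L\alpha L$ or $L\beta L$ therefore have Hessian $O(\theta)$. The remaining terms have Hessian at least $2\lambda_1^{-2}$. Thus $\chi$ is convex for $\theta\le\theta_0$. The reward is concave in $(\alpha,\beta)$, by operator convexity of inversion. Hence $R-\frac{d^3}4\sum_\ell\chi_\ell$ is concave.

We check that its gradient vanishes at $\alpha=\beta=\alpha_*$, which lies in that set. By sign symmetry and the symmetry between $\alpha$ and $\beta$, it suffices to vary one common diagonal entry $x$ about $x_*=\lambda/d-1$. That entry contributes
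$$\lambda-\frac\lambda{1+x}-\frac{d^3}{2\lambda^2}\Big[(1+x)^2-(1+x)(1-x/x_*)^2\Big],$$
whose derivative at $x_*$ is $d^2/\lambda-d^2/\lambda=0$.

This point is therefore a maximizer. There $\sum_\ell\chi_\ell=2K/d^2=2/\theta^2$ and $R=\sum_j(\lambda_j-d)$. Averaging gives
$$\langle R\rangle\le\sum_{j\le K}\lambda_j-\theta K^{3/2}+o(1)\le\Phi(\theta)+o(1).$$

**General spectra.** Since $\operatorname{tr}(\Lambda^{-2}J)\le\operatorname{tr}F$, averaging (9) gives
$$\Big\langle\sum_\ell\operatorname{tr}\Lambda_\ell^{-2}(\alpha_\ell+\alpha_\ell^2+\beta_\ell+\beta_\ell^2)\Big\rangle\le\frac2{\theta^2}+o(1).$$
By convexity, the $j$th diagonal entry of $\alpha+\alpha^2=a(I-a)^{-2}$ is at least $a_{jj}/(1-a_{jj})^2$.

For $\delta>0$ and $0\le x<1$,
$$\lambda x\le(\lambda-\delta)_++\frac{\delta^3x}{\lambda^2(1-x)^2}.$$
Indeed, if $\lambda(1-x)\ge\delta$, the first term suffices. Otherwise the second term is at least $\delta x$. Summing over modes and both sides yields
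$$\langle R\rangle\le\sum_j(\lambda_j-\delta)_++\delta^3/\theta^2+o(1).\tag{19}$$

Let $\theta'=\theta/3$, and let $p$ be a maximizer in the definition of $\Phi(\theta')$. If $p=0$, then $\lambda_1\le\theta'$ and case (i) applies. Otherwise, with $\lambda_{K+1}=0$, optimality gives
$$\lambda_p\ge\theta'\sqrt p,\qquad\lambda_{p+1}\le\theta'\big((p+1)^{3/2}-p^{3/2}\big)\le2\theta'\sqrt p.$$
Choose $\delta=\max(\lambda_{p+1},\theta'\sqrt p)=z\theta'\sqrt p$, so that $1\le z\le2$ and $\delta\le\lambda_p$. The bound (19) becomes
$$\sum_{j\le p}\lambda_j-\theta'p^{3/2}(z-z^3/9)+o(1).$$
On $[1,2]$ we have $z-z^3/9\ge8/9$. Since $8/27>1/4$, the bound is at most $\Phi(\theta/4)+o(1)$. $\square$

### B.3 PROOF OF THEOREM 3

Normalize the queries as in Section A.1. In one layer, let $x_t=\mathbb E\|\widetilde X_t\|_F^2$, and define $y_t$ symmetrically. Then $x_0=y_0=0$, and $nk-x_t$ is the expected trace of the posterior covariance of $X_t$. This covariance is at most $I$, so one measurement lowers its trace by at most $\|B_t\|_F^2$. It follows that
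$$x_{t+1}\le\varrho^2\Big(x_t+\frac{\lambda_1^2}{\sigma^2}\mathbb E\|A_tY_t\|_F^2\Big),\qquad\mathbb E\|U_t^\top X_t\|_F^2\le x_t+rk,\tag{20}$$
and symmetrically for $y_t$. We also have $\varrho^2(1+1/\tau)\le1$.

(a) Averaging over the jointly normalized cores gives $\mathbb E[A_t^\top A_t\mid V_t,Y_t]=V_tV_t^\top/(\mathcal Lr)$. Hence
$$x_{t+1}\le\varrho^2\big(x_t+(q/\tau)(y_t+rk)\big).$$
By induction, $x_t,y_t\le qrk/(1-q)$. By (7) and (20), the layer's expected capture is at most $\lambda_1rk/(n(1-q))$.

(b) Independence gives $\mathbb E\|A_tY_t\|_F^2\le k$. Hence $x_t,y_t\le\tau\lambda_1^2k/\sigma^2=2k\tau/\tau_c$. The layer's expected capture is at most $\lambda_1k(r+2\tau/\tau_c)/n$.

Summing over layers proves both parts. $\square$
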